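# Sharp Size Thresholds for Relaxations of Quadratic Assignment Problems Associated with the Hypercube

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the quadratic assignment problem in which one coefficient matrix is the adjacency matrix of the hypercube on $n=2^d$ vertices. Mittelmann, Peng and Wu gave it a linear relaxation with $O(n^3\log n)$ constraints. We compare their relaxation with all linear and second-order cone relaxations whose constraints do not depend on the costs. For squared Euclidean costs and size $n^\kappa$, with $\kappa$ fixed, the best worst-case integrality gap is at least a power of $n$ if $\kappa<3$, is $\Theta(\log^2 n)$ if $3<\kappa<4$, and is $\Theta(\log n)$ if $\kappa>4$. Their relaxation is thus optimal, up to a constant factor, throughout the middle range.

Both thresholds already appear for the uniform scalar quantizer with arbitrarily numbered levels. There the best gaps are at least a power of $n$, $\Theta(\log n)$ and $1$, respectively.

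**Keywords:** Quadratic Assignment Problem (QAP), Index Assignment, Extended Formulation, Relaxation, Lower Bound

## 1. INTRODUCTION

Let $n=2^d$, let $V=\{0,1\}^d$, and let $\delta$ be the Hamming distance. An *assignment* is a bijection $\pi$ from the set of items $[n]=\{1,\dots,n\}$ to $V$. Put $Z^\pi_{ij}=1$ if $\delta(\pi(i),\pi(j))=1$, and $Z^\pi_{ij}=0$ otherwise. The QAP associated with the hypercube is

$$\mathrm{opt}(A)=\min_\pi \mathrm{Tr}(AZ^\pi). \tag{1}$$

Suppose that the items are equiprobable codevectors $x_i$ and that $a_{ij}=\|x_i-x_j\|^2$. Then (1) minimizes the mean squared error over a binary symmetric channel, to first order in the bit error rate.

Lower bounds for (1) are often obtained from the linearization of Adams and Johnson [1], its level-2 extension [9], or the projected eigenvalue bound [8]. Mittelmann, Peng and Wu [12] instead describe the matrices $Z^\pi$ directly, with variables indexed by pairs and triples of items. Their main model, numbered (15) in [12], has $O(n^3\log n)$ constraints. Its LP relaxation gave the best bounds in their experiments for $d=4$, but ran out of memory for $d=5$. They propose second-order cone constraints as a possible remedy. We determine how far a different linear or second-order cone model can improve on theirs, in size or in worst-case strength.

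By a *relaxation of size $N$* we mean a set

$$R=\{L(y):\ y\in\mathcal A,\ F_t(y)\succeq0,\ t=1,\dots,N\}$$

that contains every $Z^\pi$. Here $\mathcal A$ is an affine space, $L$ and the $F_t$ are affine maps, and each $F_t(y)$ is a symmetric matrix of order 1 or 2. Variables and equations are not counted. A linear inequality has size 1, and a second-order cone constraint of dimension $k$ can be written with size at most $k$. No symmetry is assumed. As in the models of [12], $R$ may depend on $d$ but not on $A$.

The bound given by $R$ is $\mathrm{val}_R(A)=\inf_{Z\in R}\mathrm{Tr}(AZ)$. The *gap* of $R$ on a class of nonzero matrices is the supremum of $\mathrm{opt}(A)/\mathrm{val}_R(A)$, taken to be infinite if $\mathrm{val}_R(A)\le0$. We use three classes, in which $\sigma$ ranges over the permutations of $[n]$:

- $\mathcal H$, Harper's problem [10]: $a_{ij}=|\sigma(i)-\sigma(j)|$;
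- $\mathcal U$, the uniform scalar quantizer: $a_{ij}=(\sigma(i)-\sigma(j))^2$;
- $\mathcal E$, vector quantizers: $a_{ij}=\|x_i-x_j\|^2$, for points that need not be distinct in a Euclidean space of any dimension.

**Theorem 1.1** *Fix $\kappa$ in one of the ranges below. As $d\to\infty$, the least gap among relaxations of size at most $n^\kappa$ is as follows, where $c>0$ and the implied constants depend on $\kappa$.*

| | $\mathcal H$ | $\mathcal U$ | $\mathcal E$ |
|---|---|---|---|
| $0<\kappa<3$ | $\ge n^{c}$ | $\ge n^{c}$ | $\ge n^{c}$ |
| $3<\kappa<4$ | $\le 3/2$ | $\Theta(d)$ | $\Theta(d^2)$ |
| $\kappa>4$ | $\le 3/2$ | $1$ | $\Theta(d)$ |

*The LP relaxation of model (15) of [12] achieves the upper bounds in the second row. An explicit LP of size $O(n^4\log n)$ achieves those in the third.*

The main contribution is the lower bounds. They rest on Theorem 3.2, which says that a relaxation of size $n^{s+1-\varepsilon}$ is misled by any short-range system of distributions that is consistent on $s$ vertices at a time. We then build such systems from random fields in Euclidean space. Three vertices of the hypercube always fit isometrically in the plane, and this accounts for the middle row.

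Theorem 3.2 follows the approach of Chan, Lee, Raghavendra and Steurer [3], who compare general LPs with the Sherali–Adams hierarchy. From them we take truncation, approximation by functions of few coordinates, and random planting. Their theorem, for Boolean constraint satisfaction, passes from $s$ rounds to size $n^{s/2}$. The refinement in [11] also loses a constant factor in the exponent, so neither can locate a threshold.

The closest result with a sharp exponent that we know is the near-cubic bound of Pelleriti and Pokutta [14] for exact formulations of the spanning tree polytope. They too choose one random solution after fixing a factorization, and use hypercontractivity and a union bound. Our argument adds a cumulant expansion over all items and a discarding step, which raises the exponent from $s$ to $s+1$. The use of Euclidean embeddings of small sets to produce consistent local distributions comes from Charikar, Makarychev and Makarychev [4]. The upper bounds adapt classical arguments.

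Section 2 proves the upper bounds. Section 3 proves Theorem 3.2. Section 4 constructs the hard instances and applies them to the bounds of [1, 9, 12]. Section 5 contains some closing remarks.

## 2. UPPER BOUNDS FROM TRIPLES AND QUADRUPLES

In this section we analyze two linear relaxations. The first, $R_3$, has symmetric nonnegative matrices $W^1,\dots,W^d$ with zero diagonals, and variables $t^l_{ijk}\ge0$ for distinct $i,j,k$ and $1\le l<d$. It sets $Z=W^1$ and requires

$$\sum_l w^l_{ij}=1\qquad(i\ne j),$$

$$\sum_k t^l_{ijk}=(l+1)w^{l+1}_{ij},\qquad \sum_j t^l_{ijk}=(d-l)w^l_{ik},\qquad \sum_i t^l_{ijk}=\tbinom{d-1}{l}w^1_{kj}. \tag{2}$$

For an assignment, let $w^l_{ij}$ indicate distance $l$. Let $t^l_{ijk}$ indicate that the pairs $ik$, $kj$, $ij$ have distances $l$, $1$, $l+1$. Then all constraints hold. They all occur in model (15) of [12], whose three-index constraints we read for distinct indices. Hence the LP relaxation of that model is at least as strong as $R_3$.

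Let $m_l$ be the sum of the entries of $W^l$. The constraints give $(l+1)m_{l+1}=(d-l)m_l$ and $\sum_l m_l=n(n-1)$, so $m_l=n\binom dl$.

The second relaxation, $R_4$, adds for each $1\le l<d$ a probability distribution on quadruples $(i_1,i_2,i_3,i_4)\in[n]^4$. Its marginals are required to be

- $W^1/m_1$ on $(i_1,i_2)$ and $(i_3,i_4)$;
- $W^l/m_l$ on $(i_2,i_3)$ and $(i_4,i_1)$;
- $W^{l+1}/m_{l+1}$ on $(i_1,i_3)$ and $(i_2,i_4)$.

An assignment satisfies these requirements through the items at $v,\ v+e,\ v+e+f,\ v+f$. Here $v\in V$ is uniform, and $(e,f)$ is a uniform pair of vectors with weights $1,l$ and disjoint supports. The size of $R_4$ is $O(n^4d)$.

Write $|A|=\sum_{i,j}a_{ij}$.

**Theorem 2.1** *If $A$ is a metric, then $\mathrm{val}_{R_3}(A)\ge 2|A|/n$. If $A\in\mathcal E$, then*

$$\mathrm{val}_{R_3}(A)\ge\frac{4|A|}{n(d+1)},\qquad \mathrm{val}_{R_4}(A)\ge\frac{2|A|}{n}.$$

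**Proof:** Put $\phi_l=\mathrm{Tr}(AW^l)/m_l$. The objective equals $nd\,\phi_1$, and $|A|=n\sum_l\binom dl\phi_l$.

By (2), the normalized array $t^l$ is a distribution on triangles whose sides have laws $W^{l+1}/m_{l+1}$, $W^l/m_l$ and $W^1/m_1$. For a metric, the triangle inequality gives $\phi_l\le l\phi_1$ by induction. For $A\in\mathcal E$, Minkowski's inequality gives $\phi_l\le l^2\phi_1$.

For $R_4$ we use Enflo's argument [6]. The squared diagonals of a Euclidean quadrilateral sum to at most its squared sides. Hence $\phi_{l+1}\le\phi_l+\phi_1$, and $\phi_l\le l\phi_1$.

It remains to substitute $\sum_l l\binom dl=nd/2$ and $\sum_l l^2\binom dl=nd(d+1)/4$. q.e.d.

**Corollary 2.2** *The upper bounds of Theorem 1.1 hold. Moreover, $\mathrm{opt}(A)\ge n^2/4$ on $\mathcal H$ and $\mathrm{opt}(A)\ge n^3/4$ on $\mathcal U$.*

**Proof:** A random assignment shows that $\mathrm{opt}(A)\le d|A|/(n-1)$. So the gaps of $R_3$ and $R_4$ on $\mathcal E$ are $O(d^2)$ and $O(d)$.

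On $\mathcal H$ we have $2|A|/n=2(n^2-1)/3$, and the natural binary code costs $n(n-1)$. On $\mathcal U$ both $2|A|/n$ and the cost of the natural binary code equal $n(n^2-1)/3$, which recovers the optimality theorem of [5]. All claims now follow from Theorem 2.1. q.e.d.

## 3. SMALL RELAXATIONS AND LOCAL SYSTEMS

In this section we show that a small relaxation cannot distinguish a locally consistent labeling of the hypercube from a genuine one.

**Definition 3.1** *An $(s,\eta)$-local system consists of a finite probability space $(\Omega,\nu)$, a graph $G$ on $V$, and distributions $\mu_U$ on $\Omega^U$ for $U\subseteq V$ with $1\le|U|\le s$, subject to the following conditions.*

**L1** *Every $\omega\in\Omega$ has $\nu(\omega)\ge n^{-\eta}$, and $G$ has maximum degree at most $n^\eta$.*

**L2** *Each $\mu_{\{u\}}$ equals $\nu$, and $\mu_{U'}$ is the marginal of $\mu_U$ whenever $U'\subseteq U$.*

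**L3** *If $U$ splits into parts $U',U''$ with no edge of $G$ between them, then $\mu_U=\mu_{U'}\times\mu_{U''}$.*

For $x\in\Omega^n$, let $\nu_x(\omega)$ be the fraction of the items $i$ with $x_i=\omega$.

**Theorem 3.2** *Fix an integer $s\ge2$ and $0<\varepsilon\le1$. For every sufficiently small fixed $\eta>0$, the following holds for all large $d$.*

*Let $R$ be a relaxation of size at most $n^{s+1-\varepsilon}$, and take an $(s,\eta)$-local system. Let $c:\Omega^2\to[0,1]$ be symmetric, with mean at most $\theta\le1$ under $\mu_{\{u,v\}}$ whenever $\delta(u,v)=1$. Then there are $x\in\Omega^n$ and a nonnegative $Z\in R$, with entries summing to $nd$, such that*

$$\frac1{nd}\sum_{i,j}c(x_i,x_j)Z_{ij}\le\theta+n^{-\eta},\qquad \max_\omega|\nu_x(\omega)-\nu(\omega)|\le2n^{-1/4}. \tag{3}$$

Throughout this section, the constant in $n^{O(\eta)}$ depends only on $s$. Constant factors and powers of $d$ are absorbed by taking $d$ large.

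Under a product of copies of $\nu$, call a function *pure on $U$* if it depends only on the coordinates in $U$ and has mean zero in each of them. Every function has an orthogonal decomposition $a=\sum_U a_U$ with $a_U$ pure on $U$.

We need two lemmas. The first records standard properties of cumulants. Let $p_U$ be the density of $\mu_U$ with respect to $\nu^U$, and define $\psi_U$ recursively by

$$p_U=\sum_{\mathcal P}\ \prod_{B\in\mathcal P}\psi_B, \tag{4}$$

where $\mathcal P$ runs over the partitions of $U$. In particular $\psi_{\{u\}}=1$.

**Lemma 3.3** *For $2\le|U|\le s$, the function $\psi_U$ is pure on $U$ and satisfies $\|\psi_U\|_\infty\le n^{O(\eta)}$. It vanishes unless $U$ is connected in $G$.*

**Proof:** We use induction on $|U|$. The bound follows from $p_U\le n^{s\eta}$.

Average (4) over a coordinate $u$. The left side becomes $p_{U\setminus\{u\}}$, and so does the sum over the partitions with block $\{u\}$. Every other term except $\psi_U$ averages to zero by induction. Thus $\psi_U$ does too.

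If $U$ splits as in L3, the partitions refining the split sum to $p_{U'}p_{U''}=p_U$. Every other term except $\psi_U$ has a smaller disconnected block and vanishes. Hence $\psi_U=0$. q.e.d.

The second lemma is a moment bound. We write $|\beta|_q$ for the $\ell_q$ norm of an array.

**Lemma 3.4** *Let $\mathcal F_0\subseteq\dots\subseteq\mathcal F_n$ be a filtration, and let $(\xi_I)$ be finitely many random variables with times $\tau(I)\in[n]$. Suppose that $\xi_I$ is $\mathcal F_{\tau(I)}$-measurable and has mean zero given $\mathcal F_{\tau(I)-1}$. Suppose also that, for some $0<\rho\le1$ and all $i$ and $I$,*

$$\sum_{\tau(I)=i}|\xi_I|\le\Gamma,\qquad \mathbb E\big[|\xi_I|\ \big|\ \mathcal F_{\tau(I)-1}\big]\le\Gamma\rho^2 .$$

*For each $q\ge2$ there is a constant $C_q$ such that every real array $\beta$ satisfies*

$$\Big\|\sum_{\tau(I_1)<\dots<\tau(I_k)}\beta_{I_1\dots I_k}\,\xi_{I_1}\cdots\xi_{I_k}\Big\|_q\le(C_q\Gamma)^k\big(\rho|\beta|_2+|\beta|_q\big).$$

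**Proof:** The case $k=0$ is trivial. For $k\ge1$, write the sum as $X=\sum_I\xi_IX_I$ according to the last index. Then $X_I$ is $\mathcal F_{\tau(I)-1}$-measurable, so the sums $Y_i=\sum_{\tau(I)=i}\xi_IX_I$ are martingale differences. For $r\in\{2,q\}$, Hölder's inequality gives $|Y_i|^r\le\Gamma^{r-1}\sum_{\tau(I)=i}|\xi_I||X_I|^r$. Therefore

$$\mathbb E\big[|Y_i|^r\mid\mathcal F_{i-1}\big]\le\Gamma^r\rho^2\sum_{\tau(I)=i}|X_I|^r .$$

Burkholder's form of Rosenthal's inequality [2] states that, for a constant $B_q$,

$$\|X\|_q\le B_q\Big(\Big\|\sum_i\mathbb E[Y_i^2\mid\mathcal F_{i-1}]\Big\|_{q/2}^{1/2}+\Big(\sum_i\mathbb E|Y_i|^q\Big)^{1/q}\Big).$$

Put $b_I=\|X_I\|_q$. The triangle inequality in $L^{q/2}$ yields $\|X\|_q\le B_q\Gamma(\rho|b|_2+|b|_q)$. By induction, with $K=(C_q\Gamma)^{k-1}$,

$$|b|_2\le2K|\beta|_2,\qquad |b|_q\le K(\rho|\beta|_2+|\beta|_q).$$

So $C_q=3B_q$ suffices. q.e.d.

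**Proof of Theorem 3.2:** Put $\gamma=\varepsilon/(10s^2)$, and take $\eta$ sufficiently small in terms of $s$ and $\gamma$. Below, $\mathbb E$ refers to $x\sim\nu^n$, and $\mathbb E_\pi$ refers to a uniform random assignment.

Add to $R$ the valid constraints $Z_{ij}\ge0$ and $\sum_{i,j}Z_{ij}=nd$. Define $\Delta(x)=\sum_\omega(\nu_x(\omega)-\nu(\omega))^2$ and

$$M(x,Z)=\frac1{nd}\sum_{i,j}c(x_i,x_j)Z_{ij}+\sqrt n\,\Delta(x)-\theta-n^{-\eta}.$$

If $M(x,Z)<0$ for some $x$ and some $Z\in R$, then (3) holds. We therefore assume that $M\ge0$ on $\Omega^n\times R$ and derive a contradiction. Note that $M\le n$. Also $\mathbb EM\le2$, since $\mathbb E\Delta\le1/n$.

*Step 1: Factorization.* This is the argument of [7, 15]. Replace $\mathcal A$ by the affine hull of the feasible set, and restrict each $F_t$ to the range of its value at a relative interior point. The feasible set is unchanged, and the system becomes strictly feasible. Semidefinite duality then gives

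$$M(x,Z^\pi)=\sum_t\mathrm{Tr}\big(P_t(x)Q_t(\pi)\big), \tag{5}$$

with positive semidefinite factors of order at most 2. There are at most $3n^{s+1-\varepsilon}$ terms, including one for the constant in the dual identity. By restricting to the range of $\mathbb EP_t$ and changing basis, we may assume that $\mathbb EP_t=I$. Then

$$\sum_t\mathrm{Tr}\,Q_t(\pi)\le2. \tag{6}$$

Let $T=n^{2s+3}$, and let $\mathcal G$ be the set of $x$ with $\mathrm{Tr}\,P_t(x)\le T$ for all $t$. By Markov's inequality, its complement has measure at most $6n^{-s-2}$. Put $\bar P_t=1_{\mathcal G}P_t$. Each entry $a$ of $\bar P_t$ satisfies $\|a\|_1\le1$ and $\|a\|_\infty\le T$.

Let $f=\sum_{|U|\le s^2}a_U$. We use hypercontractivity [13, Theorem 10.21]: if all atoms of $\nu$ have mass at least $\lambda$ and $q>2$, a function of degree at most $k$ satisfies $\|f\|_q\le(q/\lambda)^{k/2}\|f\|_2$. Taking $q=d$ gives

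$$\|f\|_2^2=\mathbb E[af]\le T^{1/d}\|f\|_d\le n^{O(\eta)}\|f\|_2 .$$

Let $J_t$ be the union of all $U$ with $|U|\le s^2$ such that $\|a_U\|_2>n^{-\gamma}$ for some entry $a$ of $\bar P_t$. Then $|J_t|\le n^{2\gamma+O(\eta)}\le n^{3\gamma}$. For each entry $a$, the function $a'=a-\mathbb E[a\mid x_{J_t}]$ has mean zero and satisfies

$$\sum_{|U|\le s^2}\|a'_U\|_2^2\le n^{O(\eta)},\qquad\max_{|U|\le s^2}\|a'_U\|_2\le n^{-\gamma}. \tag{7}$$

*Step 2: Discarding a few items.* Choose $\pi$ uniformly, and let $\mathcal F_i$ be generated by $\pi(1),\dots,\pi(i)$. Call two items *close* if their images are adjacent in $G$. Discard item $i$ if any of the following holds:

(a) $i$ lies in more than $n^{s-\varepsilon+4\gamma}$ of the sets $J_t$;

(b) $i>n-n^{1-\gamma}$;

(c) some $J_t$ contains $s$ close pairs that form a forest whose largest endpoint is $i$.

Whether $i$ is discarded is determined by $\mathcal F_i$. Rules (a) and (b) together discard at most $5n^{1-\gamma}$ items.

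A fixed forest with $s$ edges consists of close pairs with probability at most $(2n^{\eta-1})^s$, as one sees by exposing each vertex after its parent. Each $J_t$ carries at most $n^{6s\gamma}$ such forests. Hence an item not covered by (a) meets (c) with probability at most

$$n^{s-\varepsilon+4\gamma}\cdot n^{6s\gamma}\cdot(2n^{\eta-1})^s\le n^{-\gamma}.$$

So with probability at least $1/2$, at most $12n^{1-\gamma}$ items are discarded. Moreover, for every $\pi$:

$(*)$ The close pairs among the retained items of any $J_t$ contain no forest with $s$ edges.

*Step 3: A signed density.* Let $S\subseteq[n]$ with $2\le|S|\le s$. If all items of $S$ are retained, let $g_S(x)$ be $\psi_{\pi(S)}$, evaluated with $x_i$ at the vertex $\pi(i)$. Otherwise let $g_S=0$. Put

$$h_S=g_S-\mathbb E_\pi[g_S\mid\mathcal F_{\max S-1}].$$

Both functions are pure on $S$ and are determined by $\mathcal F_{\max S}$.

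By Lemma 3.3, $g_S\ne0$ only if $S$ is connected by close pairs. Each item lies in at most $n^{O(\eta)}$ connected sets of size at most $s$. Given $\mathcal F_{\max S-1}$, rule (b) shows that $g_S\ne0$ with probability at most $sn^{\eta}/n^{1-\gamma}$. Hence for some $\Gamma=n^{O(\eta)}$ we have $\|g_S\|_\infty\le\Gamma$ and

$$\begin{gathered}\sum_{\max S=i}\|h_S\|_\infty\le\Gamma,\qquad \|h_S-g_S\|_\infty\le\Gamma n^{\gamma-1},\\ \mathbb E_\pi\big[\|h_S\|_\infty\mid\mathcal F_{\max S-1}\big]\le\Gamma n^{\gamma-1}.\end{gathered} \tag{8}$$

Define

$$D=\sum_{\mathcal S}\ \prod_{S\in\mathcal S}h_S,$$

where $\mathcal S$ runs over the families of at most $s-1$ pairwise disjoint sets with sizes between 2 and $s$. The empty family contributes 1. Each product is pure on the union of its family. Thus $\mathbb ED=1$, the one-coordinate marginals of $D$ equal 1, and its marginal on $(x_i,x_j)$ equals $1+h_{\{i,j\}}$. Also $\|D\|_\infty\le s(n\Gamma)^{s-1}\le n^s$.

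*Step 4: The left side of (5) is negative against $D$.* Suppose that at most $12n^{1-\gamma}$ items are discarded. Then all but a fraction $24n^{-\gamma}$ of the pairs with $Z^\pi_{ij}=1$ consist of retained items. For these pairs, $1+g_{\{i,j\}}$ is the density of $\mu_{\{\pi(i),\pi(j)\}}$. For the others it equals 1. So the first term of $M$ contributes at most $\theta+24n^{-\gamma}+\Gamma n^{\gamma-1}$ to $\mathbb E[DM]$.

Next, $\Delta=n^{-2}\sum_{i,j}b(x_i,x_j)$, where

$$b(\omega,\omega')=1_{\omega=\omega'}-\nu(\omega)-\nu(\omega')+\sum_\zeta\nu(\zeta)^2 .$$

This kernel is bounded by 2 and has mean zero under $\nu\times\nu$. By (8), $\mathbb E[D\Delta]\le(2+4\Gamma)/n$.

Finally, restricting to $\mathcal G$ changes $\mathbb E[DM]$ by at most $n^s\cdot n\cdot6n^{-s-2}=6/n$. Altogether,

$$\sum_t\mathrm{Tr}\big(\mathbb E[D\bar P_t]\,Q_t(\pi)\big)\le-\tfrac12n^{-\eta}. \tag{9}$$

*Step 5: Every term on the right side of (5) is almost nonnegative against $D$.* We claim that, with probability at least $1-12/n$,

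$$\mathbb E[D\bar P_t]\succeq-3n^{-2\eta}I\qquad\text{for all }t. \tag{10}$$

First consider $\tilde P=\mathbb E[\bar P_t\mid x_{J_t}]$, which is positive semidefinite and has $\mathbb E\tilde P\preceq I$. Only families inside $J_t$ contribute to $\mathbb E[D\tilde P]$, and there are $O(n^{3s^2\gamma})$ of them. By (8), replacing each $h_S$ by $g_S$ changes the sum of their products, in the uniform norm, by at most

$$n^{3s^2\gamma+\gamma-1+O(\eta)}\le n^{-2\eta}.$$

After this replacement, a product is nonzero only if each of its sets is a connected set of retained items. By $(*)$, each component $K$ of the retained items of $J_t$ has at most $s$ elements. Also by $(*)$, there are no $s$ disjoint connected sets of size at least 2 among these items. So the limits on the sizes and on the number of sets exclude nothing, and (4) shows that the sum equals $\prod_Kp_{\pi(K)}\ge0$. Hence $\mathbb E[D\tilde P]\succeq-n^{-2\eta}I$ for every $\pi$.

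Now let $a'$ be an entry of $\bar P_t-\tilde P$. For $y\in\Omega^S$, put $\xi_{S,y}=\nu^S(y)h_S(y)$, with time $\max S$. By (8), these variables satisfy the hypotheses of Lemma 3.4 with $\rho=n^{(\gamma-1)/2}\le n^{-\gamma/2}$. By purity,

$$\mathbb E[Da']=\sum_{k=1}^{s-1}\ \sum a'_{S_1\cup\dots\cup S_k}(y_1,\dots,y_k)\ \xi_{S_1,y_1}\cdots\xi_{S_k,y_k}.$$

The inner sum runs over disjoint sets $S_1,\dots,S_k$ with increasing maxima and over all $y_j\in\Omega^{S_j}$.

The coefficients do not depend on $\pi$, and each value $a'_U(y)$ occurs a bounded number of times. By L1, $\sum_ya'_U(y)^2\le n^{s^2\eta}\|a'_U\|_2^2$. So (7) shows that each coefficient array $\beta$ has $|\beta|_2\le n^{O(\eta)}$ and $|\beta|_\infty\le n^{-\gamma+O(\eta)}$. For $q\ge4$ it follows that

$$|\beta|_q\le(|\beta|_2|\beta|_\infty)^{1/2}\le n^{-\gamma/2+O(\eta)}.$$

Take $q=(s+2)/\eta$. By Lemma 3.4, the $L^q$ norm of $\mathbb E[Da']$, as a function of $\pi$, is at most $n^{-\gamma/2+O(\eta)}\le n^{-3\eta}$. Hence $|\mathbb E[Da']|>n^{-2\eta}$ with probability at most $n^{-s-2}$. There are at most $12n^{s+1}$ entries in all, and the matrices have order at most 2. A union bound proves (10).

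Some $\pi$ therefore satisfies both (9) and (10). By (6) and (10), the left side of (9) is at least $-6n^{-2\eta}$. This is a contradiction for large $n$. q.e.d.

## 4. HARD INSTANCES

In this section we construct three local systems. Each time, $s$ and $\varepsilon$ are fixed, $\eta\le1/10$ is as in Theorem 3.2, and $d$ is large. Implied constants may depend on $s$ and $\varepsilon$.

**Theorem 4.1** *Every relaxation of size at most $n^{3-\varepsilon}$ has gap $n^{\Omega(1)}$ on $\mathcal H$ and on $\mathcal U$.*

**Proof:** Take $s=2$. Let $\nu$ be uniform on $\{1,\dots,\lfloor n^\eta\rfloor\}$, and let $G$ be the hypercube. Give two adjacent vertices equal values, and any other two vertices independent values. This is a local system. The cost $c(\omega,\omega')=1_{\omega\ne\omega'}$ has $\theta=0$.

Take $x$ and $Z$ from Theorem 3.2, and let $\sigma$ rank the items in nondecreasing order of $x_i$. Each value occurs at most $3n^{1-\eta}$ times. So $x_i=x_j$ implies $|\sigma(i)-\sigma(j)|\le3n^{1-\eta}$. For $a_{ij}=|\sigma(i)-\sigma(j)|^p$ with $p\in\{1,2\}$, we obtain from (3)

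$$\mathrm{Tr}(AZ)\le nd\cdot n^p(n^{-\eta}+3n^{-\eta}).$$

Since $\mathrm{opt}(A)\ge n^{p+1}/4$ by Corollary 2.2, the gap is at least $n^\eta/(16d)$. q.e.d.

The other two systems come from random fields. Choose a constant $0<\alpha<1/8$ such that the binary entropy of $4\alpha$ is at most $\eta$, and put $r=\lfloor\alpha d\rfloor$. Let $G$ join distinct vertices at Hamming distance at most $4r$. Its degree is at most $n^\eta$.

**Lemma 4.2** *Let $\Phi$ be an $\Omega$-valued random field on $\mathbb R^k$ whose law is invariant under isometries. Suppose that its restrictions to two finite sets at distance greater than 2 are independent, and that $\Phi(0)$ takes each value with probability at least $n^{-\eta}$. Suppose also that either*

*(i) $s=3$, $k=2$ and $\lambda=1/r$, or*

*(ii) $s\ge2$, $k=s-1$ and $\lambda=1/\sqrt r$.*

*Then there is an $(s,\eta)$-local system in which the values at adjacent vertices of the hypercube have the law of $(\Phi(z),\Phi(z'))$ with $\|z-z'\|=\lambda$.*

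**Proof:** In case (i), place the vertices of $U$ in the plane at mutual distances $\delta/r$. This is possible because $\delta$ is a metric and $|U|\le3$. In case (ii), place them in $\mathbb R^{s-1}$ at distances $\sqrt{\delta/r}$. This is possible because $r^{-1/2}U\subset\mathbb R^d$ has these distances and affine dimension at most $s-1$.

Let $\mu_U$ be the law of $\Phi$ at the chosen points. The placement is unique up to isometry, so L2 holds. Vertices with $\delta>4r$ are placed more than 2 apart, so L3 holds. q.e.d.

**Theorem 4.3** *Every relaxation of size at most $n^{4-\varepsilon}$ has gap $\Omega(d)$ on $\mathcal U$.*

**Proof:** Let $\varphi(y)$ be the multiple of $\max(1-\|y\|,0)$ with unit norm in $L^2(\mathbb R^2)$. Let $Y$ be the convolution of $\varphi$ with Gaussian white noise. Then $Y(z)$ is standard normal and depends only on the noise in the unit disc about $z$. Since $\varphi$ is Lipschitz with bounded support, $\mathbb E(Y(z)-Y(z'))^2=O(\|z-z'\|^2)$.

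Put $\Phi(z)=\lceil r\Psi(Y(z))\rceil$, where $\Psi$ is the normal distribution function. This is uniform on $\{1,\dots,r\}$, and Lemma 4.2(i) applies. As $\Psi$ is Lipschitz, the cost $c(\omega,\omega')=(\omega-\omega')^2/r^2$ has $\theta=O(r^{-2})$.

Take $x$ and $Z$ from Theorem 3.2, and let $\sigma$ rank the items by $x_i$. By (3),

$$|\sigma(i)/n-x_i/r|\le 1/r+2rn^{-1/4}\le2/r.$$

Hence $a_{ij}=(\sigma(i)-\sigma(j))^2\le n^2\big(2c(x_i,x_j)+32r^{-2}\big)$. This gives $\mathrm{Tr}(AZ)=O(n^3d/r^2)=O(n^3/d)$, whereas $\mathrm{opt}(A)\ge n^3/4$. q.e.d.

For vector quantizers we construct a codebook on which every assignment is poor. Its points lie along many orthogonal rays.

**Theorem 4.4** *On $\mathcal E$, every relaxation of size at most $n^{4-\varepsilon}$ has gap $\Omega(d^2)$. For each fixed integer $s\ge2$, every relaxation of size at most $n^s$ has gap $\Omega(d)$.*

**Proof:** Use case (i) of Lemma 4.2 for the first claim, and case (ii) with $\varepsilon=1$ for the second.

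Put $m=\lfloor n^{\eta/2}\rfloor$. Take a Poisson process of unit intensity in $\mathbb R^k$, and mark its points independently and uniformly by the unit coordinate vectors $e_1,\dots,e_m$ of $\mathbb R^m$. Let $D_1(z)\le D_2(z)$ be the distances from $z$ to the two nearest points, each capped at 1. Put $H=D_2-D_1$ and

$$\Phi(z)=\frac{\lfloor rH(z)\rfloor}{r}\cdot(\text{mark of the point nearest to }z).$$

The field is invariant under isometries, and $\Phi(z)$ is determined by the process in the unit ball about $z$. Almost surely, $\Phi(z)$ lies in

$$\Omega=\{(j/r)e_l:\ 0\le j<r,\ 1\le l\le m\}.$$

The value $(j/r)e_l$ occurs if that ball contains exactly one point, which has mark $e_l$ and lies at a distance in $(1-\frac{j+1}r,\,1-\frac jr]$. The probability of this event is at least a constant times $r^{-k}/m$, and so exceeds $n^{-\eta}$. Thus Lemma 4.2 applies.

The function $H$ is 2-Lipschitz. Let $\|z-z'\|=\lambda$. If $z$ and $z'$ have the same nearest point, then $\|\Phi(z)-\Phi(z')\|\le2\lambda+1/r\le3\lambda$. Otherwise the segment between them contains a location with two nearest points. There $H=0$, so $\|\Phi(z)-\Phi(z')\|\le H(z)+H(z')\le2\lambda$.

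Apply Theorem 3.2 with $c(\omega,\omega')=\|\omega-\omega'\|^2/2$ and $\theta=9\lambda^2/2$. For the resulting matrix $a_{ij}=\|x_i-x_j\|^2$ we get

$$\mathrm{val}_R(A)\le10\,nd\,\lambda^2. \tag{11}$$

It remains to bound the optimum. By (3) and L1, $\nu_x$ is within a factor 2 of $\nu$. So each coordinate of $\mathbb R^m$ is nonzero for at most $2n/m$ items. Moreover,

$$\sum_i\|x_i\|_1\ge\frac n2\Big(\mathbb EH(0)-\frac1r\Big)=\Omega(n),$$

because $\mathbb EH(0)$ is a positive constant depending only on $k$.

Fix any assignment, and let $f(v)$ be the codevector placed at $v$. By the edge-isoperimetric inequality [10], at least $|U|\log_2(n/|U|)$ edges of the hypercube leave any nonempty set $U\subseteq V$. Apply this to the sets $\{v:f_l(v)>\tau\}$, integrate over $\tau>0$, and sum over $l$. This gives

$$\sum_{\text{edges }uv}\|f(u)-f(v)\|_1\ge\log_2(m/2)\sum_i\|x_i\|_1=\Omega(nd).$$

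Each difference has at most two nonzero coordinates, and there are $nd/2$ edges. By the Cauchy–Schwarz inequality, $\sum_{uv}\|f(u)-f(v)\|^2=\Omega(nd)$. Hence $\mathrm{opt}(A)=\Omega(nd)$.

By (11) the gap is $\Omega(\lambda^{-2})$. This is $\Omega(d^2)$ in case (i) and $\Omega(d)$ in case (ii). q.e.d.

Since $\mathcal U\subseteq\mathcal E$, Corollary 2.2 and Theorems 4.1, 4.3 and 4.4 prove Theorem 1.1.

For relaxations that treat all items alike, the numbering $\sigma$ is irrelevant. We then obtain a single explicit bad instance.

**Corollary 4.5** *Let $a_{ij}=(i-j)^2$. The bound of Adams and Johnson [1] is at most $n^{-\Omega(1)}\mathrm{opt}(A)$. The level-2 bound of [9] is $O(\mathrm{opt}(A)/\log n)$. This remains true when it is intersected with the LP relaxations of models (15) and (16) of [12] and with the second-order cone constraints proposed there. The projected eigenvalue bound [8] equals $\mathrm{opt}(A)$.*

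**Proof:** The relaxations of [1] and [9] have nonnegative variables indexed by placements of at most two and at most three items, respectively. Their other constraints are equations. Averaging over the automorphisms of the hypercube preserves feasibility and leaves $Z$ unchanged, so we may identify the variables in each orbit.

Ordered pairs of vertices have $O(d)$ orbits, and ordered triples have $O(d^3)$. The two relaxations therefore have sizes $O(n^2d)$ and $O(n^3d^3)$. The constraints from [12] add $O(n^3d)$. All these relaxations are invariant under renumbering the items, so Theorems 4.1 and 4.3 apply with $\sigma$ equal to the identity.

After projection onto the complement of the all-ones vector, $A$ has the single nonzero eigenvalue $-|A|/n$, and the largest eigenvalue of the hypercube is $d-2$. The hypercube is $d$-regular, so the projected bound is $d|A|/n-(d-2)|A|/n=2|A|/n$. This equals $\mathrm{opt}(A)$ by the proof of Corollary 2.2. q.e.d.

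## 5. CONCLUSIONS

For squared Euclidean costs, we have shown that the model of [12] is essentially optimal among cost-independent linear and second-order cone relaxations. Lowering its size exponent below 3 forces a polynomial gap, which already occurs on Harper's problem. Raising the exponent to any fixed value below 4 improves the worst-case gap by at most a constant factor. Quadruple variables gain one factor of $\log n$, and no polynomial size gains more.

These statements are asymptotic, and we have not optimized the constants. They do not conflict with the experiments for $d=4,5$ in [12]. They also do not cover constraints generated from the cost matrix, or semidefinite constraints of large order. Indeed, Corollary 4.5 shows that one eigenvalue computation is exact on $\mathcal U$, where a linear or second-order cone relaxation needs size $n^{4-o(1)}$ even for a constant gap.

Two questions remain. One is the exact exponent of the gap for $2<\kappa<3$. The other is the behavior at the thresholds themselves, for example whether size $O(n^3)$ suffices for a constant gap on Harper's problem.
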